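\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amssymb,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Stability of Bilevel Obstacles by Energy Comparison]{Wasserstein Stability of Bilevel Obstacle Problems by Comparison of Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a simpler proof of Huang's stability theorem for bilevel obstacle problems indexed by a probability law.
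The theorem says that the optimal policy is Lipschitz in the 1-Wasserstein distance and that, in one dimension, a crossing of order \(m\) makes the free boundary H\"older continuous with exponent \(1/m\).
Our argument compares values of the energy.
One convexity inequality gives existence, uniqueness, and stability at both levels of the problem.
One completed square identifies the one-dimensional policy and its contact set.
No estimate passes through weak compactness, a variational inequality, or a complementarity system.
The constants are unchanged and the hypotheses are slightly weaker.
When the law enters by averaging, the same estimates give sampling rates that are independent of the dimension of the type space.
\end{abstract}

\maketitle

\section{Introduction}

A planner who faces a population of optimizing agents usually knows their distribution only approximately.
If the policy is constrained to be nonnegative, an error in the distribution affects both the policy and the region where it vanishes.
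Huang \cite{Huang} quantified these effects along the chain
\[
\mu\longmapsto F_\mu\longmapsto u_\mu\longmapsto b_\mu .
\]
Here \(\mu\) is the law of the agents' types, \(F_\mu\) is the average loss after they have responded, \(u_\mu\) is the optimal policy, and \(b_\mu\) is the free boundary in a one-dimensional linear model.
The main result is that the response is Lipschitz, that \(u_\mu\) is Lipschitz in \(W_1\), and that \(b_\mu\) has modulus \(W_1^{1/m}\) at a crossing of order \(m\).
It is stated in parts, as Theorems 3.1, 4.1, 4.2, 5.3, 6.6, and 6.8 of \cite{Huang}.
We prove all of these parts.

The original proof, which is the only one known to us, works with optimality conditions.
The follower and the planner are treated separately.
The policy is found by weak compactness, the energy is differentiated to obtain a variational inequality, and two such inequalities are tested against each other.
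In one dimension, a candidate is differentiated twice and shown to solve a complementarity system.
That system is converted into the variational inequality, which yields minimality, and strict convexity then yields uniqueness.
These steps can be bypassed by working with the excess of the energy over its infimum.

The tools for doing so are classical.
That strong convexity makes minimizing sequences Cauchy is the argument of the Hilbert projection theorem \cite[Chapter~5]{Brezis}.
Playing quadratic growth against a Lipschitz difference of objectives is standard in perturbation analysis \cite[Section~4.4]{BS} and in learning theory \cite{BE,SSSS}.
Our completed square is a one-dimensional relative of the error identities of Repin and Valdman \cite[Theorems~1 and~2]{RV}.
They use such identities to assess numerical approximations, whereas we use one to find the exact minimizer.
We prove the versions that we need, and we use no result of \cite{Huang}.

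The simplifications are the following.
\begin{enumerate}[label=(\roman*)]
\item A single inequality, \eqref{eq:gap}, replaces the separate existence, uniqueness, and stability arguments at the two levels. It also makes the lower bound on \(F_\mu\) assumed in \cite[(2.13)]{Huang} unnecessary.
\item A single identity, \eqref{eq:square}, replaces the verification of the one-dimensional policy. The free-boundary theorem then needs no general obstacle theory, and the forcing need only be integrable.
\item For averaged losses, sampling rates follow without a multiscale transport estimate. For types in \(\R^k\) with \(k\geq3\), the rate \(N^{-1/k}\) improves to \(N^{-1/2}\).
\end{enumerate}
The final step of the free-boundary estimate, a one-line comparison of two roots, is the same as in \cite{Huang}.

Section~\ref{sec:setting} fixes the model.
Section~\ref{sec:levels} treats the response and the policy, and Sections~\ref{sec:one} and~\ref{sec:fb} treat the free boundary; this completes the proof.
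Section~\ref{sec:emp} contains the application to sampling.

\section{Setting and assumptions}
\label{sec:setting}

\subsection{Laws and policies}

Let \((\Theta,d_\Theta)\) be a Polish metric space, and let \(\M\) be a class of probability laws on \(\Theta\) with finite first moment.
The distance \(W_1(\mu,\nu)\) is the infimum of \(\int d_\Theta\dd\pi\) over couplings \(\pi\) of \(\mu\) and \(\nu\).

Let \(\Omega\subset\R^d\) be a bounded Lipschitz domain.
The space \(V\) consists of the functions in \(H^1(\Omega)\) whose trace vanishes on a fixed relatively open set \(\Gamma_D\subset\partial\Omega\) of positive surface measure.
It is a Hilbert space with norm \(\|v\|_V=\|\nabla v\|_{L^2}\), and \(\|v\|_{L^2}\leq C_P\|v\|_V\).
Policies range over the closed convex cone \(\K=\{v\in V:v\geq0\}\).
By the \emph{interval case} we mean \(\Omega=(0,1)\) and \(\Gamma_D=\{0\}\).
There \(v(x)=\int_0^xv'\), so \(\|v\|_{L^\infty}\leq\|v\|_V\) and we may take \(C_P=1\).

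\subsection{The two levels}

A follower of type \(\theta\) who faces the policy value \(z\) at the point \(x\) minimizes \(\Phi(x,\theta,z,y)\) over \(y\in\R^n\).
Denote the minimizer by \(R(x,\theta,z)\).
Given a loss \(L\) and \(\gamma>0\), the planner minimizes over \(\K\) the energy
\begin{equation}
\begin{aligned}
\J_\mu(v)&=\frac\gamma2\|v\|_V^2+\int_\Omega F_\mu(x,v(x))\dd x,\\
F_\mu(x,z)&=\int_\Theta L\bigl(x,\theta,z,R(x,\theta,z)\bigr)\,\mu(\mathrm d\theta).
\end{aligned}
\label{eq:model}
\end{equation}
The integral form of \(F_\mu\) plays no role before Section~\ref{sec:emp}.

\begin{assumption}[Follower objective]
\label{ass:follower}
The function \(\Phi\) is measurable in \(x\).
For almost every \(x\), it is continuous in \((\theta,z,y)\), is \(C^1\) in \(y\), and satisfies
\begin{align*}
\langle\nabla_y\Phi(x,\theta,z,y)-\nabla_y\Phi(x,\theta,z,y'),y-y'\rangle&\geq m_\Phi|y-y'|^2,\\
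|\nabla_y\Phi(x,\theta,z,y)-\nabla_y\Phi(x,\theta',z',y)|&\leq L_z|z-z'|+L_\theta d_\Theta(\theta,\theta')
\end{align*}
with fixed constants \(m_\Phi>0\) and \(L_z,L_\theta\geq0\).
\end{assumption}

\begin{assumption}[Reduced loss]
\label{ass:reduced}
Each \(F_\mu\) is measurable in \(x\) and, for almost every \(x\), convex and \(C^1\) in \(z\).
There are \(b_0\in L^1(\Omega)\), \(a_0,\ell\in L^2(\Omega)\), and \(a_1\geq0\) such that \(G_\mu=\partial_zF_\mu\) and \(F_\mu\) satisfy
\begin{gather*}
|F_\mu(x,0)|\leq b_0(x),\qquad |G_\mu(x,z)|\leq a_0(x)+a_1|z|,\\
|G_\mu(x,z)-G_\nu(x,z)|\leq\ell(x)W_1(\mu,\nu)
\end{gather*}
for almost every \(x\), all \(z\), and all \(\mu,\nu\in\M\).
We write \(\Lambda=C_P\|\ell\|_{L^2}\).
\end{assumption}

These are Assumptions 2.1 and 2.2 of \cite{Huang}, with the lower bound on \(F_\mu\) omitted.

\subsection{Guide to the results}

Table~\ref{tab:map} locates each part of Huang's theorem in this paper.

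\begin{table}[ht]
\centering
\caption{The parts of the theorem and their proofs.}
\label{tab:map}
\small
\begin{tabular}{llll}
\toprule
Part & In \cite{Huang} & Here & Tool\\
\midrule
Follower response & Thm.~3.1 & Theorem~\ref{thm:response} & inequality \eqref{eq:gap}\\
Policy and its stability & Thms.~4.1, 4.2 & Theorem~\ref{thm:policy} & inequality \eqref{eq:gap}\\
Formula and contact set & Thm.~5.3, Prop.~5.5 & Theorem~\ref{thm:formula} & identity \eqref{eq:square}\\
\(C^1\) and boundary moduli & Prop.~6.1, Thms.~6.6, 6.8 & Theorem~\ref{thm:boundary} & Theorem~\ref{thm:formula}\\
\bottomrule
\end{tabular}
\end{table}

\section{The response and the upper variational problem}
\label{sec:levels}

\subsection{A convexity inequality}

Let \(C\) be a closed convex subset of a real Hilbert space, with \(0\in C\).
Call \(J:C\to\R\) \emph{\(\gamma\)-convex} if \(J-\frac\gamma2\|\cdot\|^2\) is convex and continuous.

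\begin{lemma}[Comparison of energies]
\label{lem:gap}
A \(\gamma\)-convex function \(J\) has a unique minimizer \(u\), and
\begin{equation}
\frac\gamma2\|v-u\|^2\leq J(v)-J(u)\qquad(v\in C).
\label{eq:growth}
\end{equation}
If \(\tilde J\) is also \(\gamma\)-convex, with minimizer \(\tilde u\), and \(J-\tilde J\) is \(\varepsilon\)-Lipschitz, then \(\|u-\tilde u\|\leq\varepsilon/\gamma\).
\end{lemma}

\begin{proof}
The function \(E=J-\frac\gamma2\|\cdot\|^2\) is at least \(E(0)-1\) on some ball \(\|v\|\leq r\) in \(C\).
By convexity, \(E(v)\geq E(0)-\|v\|/r\) outside that ball, so \(\inf J\) is finite.
Put \(e=J-\inf J\).
For \(v,w\in C\) and \(0<t<1\), convexity of \(E\) and expansion of the squared norm give
\begin{equation}
0\leq e\bigl(tv+(1-t)w\bigr)\leq t\,e(v)+(1-t)\,e(w)-\frac\gamma2\,t(1-t)\|v-w\|^2.
\label{eq:gap}
\end{equation}
With \(t=\frac12\), this shows that a minimizing sequence is Cauchy.
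Its limit \(u\) has \(e(u)=0\).
Now take \(w=u\), divide by \(t\), and let \(t\downarrow0\) to obtain \eqref{eq:growth}, which includes uniqueness.
Adding \eqref{eq:growth} for \(J\) at \(\tilde u\) and for \(\tilde J\) at \(u\) gives
\[
\gamma\|u-\tilde u\|^2\leq(J-\tilde J)(\tilde u)-(J-\tilde J)(u)\leq\varepsilon\|u-\tilde u\|.\qedhere
\]
\end{proof}

\subsection{The follower}

\begin{theorem}[Stable response]
\label{thm:response}
Under Assumption~\ref{ass:follower}, the minimizer \(R(x,\theta,z)\) exists and is unique for almost every \(x\) and all \((\theta,z)\), and
\[
|R(x,\theta,z)-R(x,\theta',z')|\leq\frac{L_z|z-z'|+L_\theta d_\Theta(\theta,\theta')}{m_\Phi}.
\]
After a change on a null set of \(x\), the map \(R\) is jointly measurable.
If \(\Phi\) is \(C^2\) in \((z,y)\), then \(R\) is \(C^1\) in \(z\), with \(D_zR=-(D^2_{yy}\Phi)^{-1}D^2_{yz}\Phi\) evaluated at \(y=R\).
\end{theorem}

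\begin{proof}
Redefine \(\Phi\) as \(\frac12m_\Phi|y|^2\) for the exceptional \(x\).
The assumption says that each \(\Phi(x,\theta,z,\cdot)\) is \(m_\Phi\)-convex on \(\R^n\), and that two of them differ by a function with Lipschitz constant \(L_z|z-z'|+L_\theta d_\Theta(\theta,\theta')\).
Lemma~\ref{lem:gap} gives the first assertion.

Let \((y_j)\) be dense in \(\R^n\).
Each \(\Phi(\cdot,y_j)\) is a Carath\'eodory function, hence jointly measurable in \((x,\theta,z)\).
Let \(R_k\) be the first \(y_j\) with \(\Phi(\cdot,y_j)<\inf_i\Phi(\cdot,y_i)+1/k\).
Then \(R_k\) is measurable, and \(R_k\to R\) by \eqref{eq:growth}.
The last assertion is the implicit function theorem for \(\nabla_y\Phi=0\), since \(D^2_{yy}\Phi\geq m_\Phi\mathrm{Id}\).
\end{proof}

\subsection{The planner}

\begin{theorem}[Stable policy]
\label{thm:policy}
Under Assumption~\ref{ass:reduced}, each \(\J_\mu\) has a unique minimizer \(u_\mu\) in \(\K\), and
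\begin{equation}
\|u_\mu-u_\nu\|_V\leq\frac{C_P\|\ell\|_{L^2}}{\gamma}\,W_1(\mu,\nu)\qquad(\mu,\nu\in\M).
\label{eq:policy}
\end{equation}
The same bound holds in \(H^1\) with the extra factor \(\sqrt{1+C_P^2}\).
In the interval case it holds in \(L^\infty\) with \(C_P=1\).
Moreover, \(u\in\K\) equals \(u_\mu\) if and only if
\begin{equation}
\int_\Omega\gamma\nabla u\cdot\nabla(v-u)+G_\mu(x,u)(v-u)\dd x\geq0\qquad(v\in\K).
\label{eq:VI}
\end{equation}
\end{theorem}

\begin{proof}
The mean value theorem in \(z\) gives
\begin{align}
|F_\mu(x,z)-F_\mu(x,z')|&\leq\bigl(a_0(x)+a_1|z|+a_1|z'|\bigr)|z-z'|,
\label{eq:lip1}\\
|(F_\mu-F_\nu)(x,z)-(F_\mu-F_\nu)(x,z')|&\leq\ell(x)W_1(\mu,\nu)|z-z'|.
\label{eq:lip2}
\end{align}
Integrate these bounds and use the Cauchy--Schwarz and Poincar\'e inequalities.
The first, with \(|F_\mu(\cdot,0)|\leq b_0\), shows that \(\J_\mu\) is finite and continuous; it is therefore \(\gamma\)-convex on \(\K\).
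The second shows that
\begin{equation}
\J_\mu-\J_\nu\ \text{ is }\ \Lambda W_1(\mu,\nu)\text{-Lipschitz on }V.
\label{eq:difference}
\end{equation}
Lemma~\ref{lem:gap} gives existence, uniqueness, and \eqref{eq:policy}.
The other two bounds follow from the norm inequalities of Section~\ref{sec:setting}.

By \eqref{eq:lip1} and dominated convergence, the integral in \eqref{eq:VI} is the right derivative at \(0\) of \(t\mapsto\J_\mu(u+t(v-u))\).
A convex function on \([0,1]\) is minimal at \(0\) exactly when this derivative is nonnegative.
\end{proof}

We include \eqref{eq:VI} because it belongs to Huang's statement.
Nothing else in this paper depends on it.

\section{One-dimensional obstacle structure}
\label{sec:one}

Consider the interval case with \(F_\mu(x,z)=-q_\mu(x)z\) and \(q_\mu\in L^1(0,1)\).
The energy and the cumulative forcing are
\[
\J_\mu(v)=\frac\gamma2\int_0^1|v'|^2\dd x-\int_0^1q_\mu v\dd x,
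\qquad
Q_\mu(x)=\int_x^1q_\mu(s)\dd s.
\]
We write \(Q_\mu^+=\max\{Q_\mu,0\}\).

\begin{assumption}[Sign pattern]
\label{ass:sign}
For each \(\mu\in\M\) there is \(b_\mu\in(0,1)\) such that
\[
q_\mu\leq0\ \text{ a.e. on }(0,b_\mu),\qquad Q_\mu(b_\mu)=0,\qquad Q_\mu>0\ \text{ on }(b_\mu,1).
\]
\end{assumption}

This covers both settings of \cite{Huang}.
Proposition~5.5 there requires in addition that \(Q_\mu\) be \(C^1\) and negative on \([0,b_\mu)\).
Under the single-crossing Assumption~5.1 there, \(q_\mu\) is negative on some \([0,c)\) and positive on \((c,1]\), and \(Q_\mu(0)<0\).
Thus \(Q_\mu\) rises strictly from a negative value until \(c\), and then falls strictly to \(Q_\mu(1)=0\).
Its only zero in \([0,1)\) lies in \((0,c)\) and serves as \(b_\mu\).

\begin{theorem}[Explicit policy]
\label{thm:formula}
Under Assumption~\ref{ass:sign}, the unique minimizer of \(\J_\mu\) in \(\K\) is
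\begin{equation}
u_\mu(x)=\frac1\gamma\int_0^xQ_\mu^+(t)\dd t.
\label{eq:formula}
\end{equation}
Its contact set \(\{u_\mu=0\}\) is \([0,b_\mu]\), so its free boundary in \((0,1)\) is \(\{b_\mu\}\).
It lies in \(C^1([0,1])\cap W^{2,1}(0,1)\), and in \(H^2(0,1)\) if \(q_\mu\in L^2\).
It satisfies \(u_\mu'(1)=0\) and, almost everywhere,
\[
u_\mu\geq0,\qquad-\gamma u_\mu''-q_\mu\geq0,\qquad u_\mu(-\gamma u_\mu''-q_\mu)=0.
\]
\end{theorem}

\begin{proof}
Drop the index \(\mu\).
The sign pattern says that taking the positive part of \(Q\) amounts to discarding the forcing to the left of \(b\):
\begin{equation}
Q^+(x)=\int_x^1q(s)\mathbf 1_{(b,1)}(s)\dd s.
\label{eq:truncate}
\end{equation}
For \(v\in\K\), Fubini's theorem therefore gives \(\int_b^1qv=\int_0^1Q^+v'\).
Completing the square,
\begin{equation}
\J(v)+\frac1{2\gamma}\int_0^1(Q^+)^2\dd x
=\frac1{2\gamma}\int_0^1(\gamma v'-Q^+)^2\dd x+\int_0^b|q|\,v\dd x.
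\label{eq:square}
\end{equation}
Both terms on the right are nonnegative.
The first vanishes only for the function \eqref{eq:formula}.
That function is zero on \([0,b]\) and positive on \((b,1]\), so it belongs to \(\K\) and makes the second term vanish too.
Hence it is the unique minimizer.
The remaining assertions are read from \eqref{eq:truncate}, which gives \(u'(1)=0\) and \(-\gamma u''=q\mathbf 1_{(b,1)}\).
\end{proof}

\section{Quantitative free-boundary stability}
\label{sec:fb}

\begin{assumption}[Crossing of order \(m\)]
\label{ass:crossing}
There are an interval \(I\subset[0,1]\) containing every \(b_\mu\) and real numbers \(m\geq1\), \(\kappa>0\), and \(L_Q\geq0\) such that
\[
|Q_\mu(x)|\geq\kappa|x-b_\mu|^m,\qquad|Q_\mu(x)-Q_\nu(x)|\leq L_QW_1(\mu,\nu)
\]
for all \(x\in I\) and \(\mu,\nu\in\M\).
\end{assumption}

The first inequality follows from the condition \((x-b_\mu)Q_\mu(x)\geq\kappa|x-b_\mu|^{m+1}\) of \cite[Theorem~6.8]{Huang}.
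With \(m=1\), it also follows by integrating the transversality condition \(-q_\mu\geq\kappa\) on \(I\) of \cite[Theorem~6.6]{Huang}.
If \(\|q_\mu-q_\nu\|_{L^\infty}\leq L_qW_1(\mu,\nu)\), then the second inequality holds on all of \([0,1]\) with \(L_Q=L_q\).

\begin{theorem}[Moduli of the policy and the free boundary]
\label{thm:boundary}
Under Assumption~\ref{ass:sign},
\[
\|u_\mu-u_\nu\|_{L^\infty}\leq\|u_\mu'-u_\nu'\|_{L^\infty}\leq\frac1\gamma\|Q_\mu-Q_\nu\|_{L^\infty}.
\]
If Assumption~\ref{ass:crossing} also holds, the free boundaries satisfy
\begin{equation}
|b_\mu-b_\nu|\leq\Bigl(\frac{L_Q}{\kappa}\Bigr)^{1/m}W_1(\mu,\nu)^{1/m}.
\label{eq:holder}
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:formula} and \(|r^+-s^+|\leq|r-s|\).
For the second, \(Q_\mu(b_\mu)=0\) gives
\begin{equation}
\kappa|b_\mu-b_\nu|^m\leq|Q_\nu(b_\mu)|=|Q_\nu(b_\mu)-Q_\mu(b_\mu)|\leq L_QW_1(\mu,\nu).
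\label{eq:root}
\end{equation}
Take \(m\)th roots.
\end{proof}

Huang shows with odd powers that the exponent cannot be improved.
A signed power adapts that example to every order.

\begin{example}[Sharpness for every real \(m\geq1\)]
Let \(\Theta=[0,4^{-m}]\), let \(a_\mu\) be the mean of \(\mu\), and put
\[
Q_\mu(x)=(1-x)\bigl(\varphi(x-\tfrac12)-a_\mu\bigr),\qquad\varphi(s)=\operatorname{sgn}(s)|s|^m,\qquad q_\mu=-Q_\mu'.
\]
The sign changes at \(b_\mu=\frac12+a_\mu^{1/m}\), which lies in \(I=[\frac12,\frac34]\).
On \([0,b_\mu]\), the function \(-Q_\mu\) is a product of two nonnegative decreasing factors, so \(q_\mu\leq0\) there and Assumption~\ref{ass:sign} holds.
Since \(|s^m-t^m|\geq|s-t|^m\) for \(s,t\geq0\), and \(|a_\mu-a_\nu|\leq W_1(\mu,\nu)\), Assumption~\ref{ass:crossing} holds with \(\kappa=\frac14\) and \(L_Q=1\).
Finally, \(|b_{\delta_a}-b_{\delta_0}|=a^{1/m}=W_1(\delta_a,\delta_0)^{1/m}\) for every \(a\in\Theta\).
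\end{example}

\section{Empirical measures}
\label{sec:emp}

Let \(\Theta\) have diameter at most \(D\), and let \(\mu_N\) be the empirical law of independent samples \(\theta_1,\dots,\theta_N\) from \(\mu\).
Suppose that \(\M\) contains \(\mu\) and all empirical laws, including point masses.
Inserting a bound for \(W_1(\mu_N,\mu)\) into \eqref{eq:policy} and \eqref{eq:holder}, as in \cite[Theorem~7.4]{Huang}, gives rates that deteriorate with the dimension of \(\Theta\).
This loss is avoidable when the law enters by averaging, as it does in \eqref{eq:model}.
For the policy and for the threshold, respectively, we assume that
\[
\J_\lambda(v)=\int_\Theta\J_{\delta_\theta}(v)\,\lambda(\mathrm d\theta),
\qquad
Q_\lambda(x)=\int_\Theta Q_{\delta_\theta}(x)\,\lambda(\mathrm d\theta)
\qquad(\lambda\in\M).
\]
The policy rate below is an instance of a known phenomenon for strongly convex stochastic programs; see Milz \cite[Theorem~3]{Milz}.
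We obtain it by the replace-one-sample argument of \cite{BE,SSSS}.

\begin{corollary}[Dimension-free rates]
Under the hypotheses of Theorem~\ref{thm:policy} and of \eqref{eq:holder}, respectively,
\[
\E\|u_{\mu_N}-u_\mu\|_V\leq\frac{\Lambda D}{\gamma\sqrt N},
\qquad
\E|b_{\mu_N}-b_\mu|\leq\Bigl(\frac{L_QD}{\kappa\sqrt N}\Bigr)^{1/m}.
\]
For \(0<\delta<1\), each bound holds without the expectation, with probability at least \(1-\delta\), once \(D\) is multiplied by \(1+\sqrt{\log(1/\delta)/2}\).
\end{corollary}

\begin{proof}
Let \(\hat u=u_{\mu_N}\), and let \(\tilde u\) be the policy obtained when \(\theta_1\) is replaced by a further independent sample \(\theta_0\).
By \eqref{eq:policy}, both are bounded continuous functions of the samples, so the expectations below exist.
The replacement moves \(\mu_N\) by at most \(D/N\) in \(W_1\); hence \(\|\hat u-\tilde u\|_V\leq\Lambda D/(\gamma N)\).
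Write \(J_i=\J_{\delta_{\theta_i}}\) and \(\Delta=J_0-J_1\).
Independence, symmetry, and minimality give
\[
\E J_0(\hat u)=\E\J_\mu(\hat u),\qquad
\E J_1(\hat u)=\E\J_{\mu_N}(\hat u)\leq\E\J_{\mu_N}(u_\mu)=\J_\mu(u_\mu).
\]
Exchanging \(\theta_0\) and \(\theta_1\) gives \(\E\Delta(\hat u)=-\E\Delta(\tilde u)\).
By \eqref{eq:growth} and \eqref{eq:difference},
\[
\gamma\,\E\|\hat u-u_\mu\|_V^2\leq2\,\E\Delta(\hat u)=\E[\Delta(\hat u)-\Delta(\tilde u)]\leq\frac{\Lambda^2D^2}{\gamma N}.
\]

For the threshold, \eqref{eq:root} gives \(\kappa|b_{\mu_N}-b_\mu|^m\leq|Q_{\mu_N}(b_\mu)|\).
Here \(Q_{\mu_N}(b_\mu)\) is the average of the independent variables \(Q_{\delta_{\theta_i}}(b_\mu)\), which have mean zero and are bounded by \(L_QD\).
Its second moment is at most \(L_Q^2D^2/N\).
Jensen's inequality now gives both expectation bounds.

McDiarmid's inequality \cite{McD} states that if a function \(Z\) of \(N\) independent variables changes by at most \(c\) when any one of them is replaced, then \(Z\leq\E Z+c\sqrt{N\log(1/\delta)/2}\) with probability at least \(1-\delta\).
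Apply it to \(\|\hat u-u_\mu\|_V\) with \(c=\Lambda D/(\gamma N)\), and to \(|Q_{\mu_N}(b_\mu)|\) with \(c=L_QD/N\).
\end{proof}

\section{Discussion}

The proof has two independent halves.
Stability of the response and of the policy needs only a quadratic lower bound for the excess energy.
In particular, existence, uniqueness, and \eqref{eq:policy} use the derivative of \(F_\mu\) only through \eqref{eq:lip1} and \eqref{eq:lip2}, so they extend verbatim to nonsmooth convex losses satisfying those two bounds.
Locating the free boundary needs more information, and \eqref{eq:square} supplies it by computing the excess energy exactly.
In both halves the optimality conditions come last, as consequences.

We have not revisited the central limit theorem, the conditional result on higher-dimensional patches, or the tax example of \cite{Huang}.
The stability theorem does not depend on them, and the statements proved here can be substituted wherever they invoke it.
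The rates of Section~\ref{sec:emp} use averaging.
For an arbitrary \(W_1\)-Lipschitz dependence on the law, we claim no improvement over Huang's rates.

\end{document}
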